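\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Containment Control of Second-order Multi-agent Systems Under Packet Reordering: Sharp Bounds on the Packet Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long packets must be for double-integrator followers to reach the convex hull of maneuvering leaders over a directed network that loses, delays and reorders packets. We consider deterministic protocols with a common clock, unconstrained inputs, bounded communication blackouts and no duplication of packets. Let $q(t)$ be the size of the packet alphabet at time $t$, and let $D(t)\le t$ be a known bound on the age of arriving packets. For leaders with vanishing accelerations and a common limit velocity, and for $q\ge6$, containment is achievable if and only if $D(t)=O(q(t))$. Under unrestricted delays, $\log_2t-O(1)$ bits per packet are therefore necessary and sufficient. If the accelerations obey a known continuous nonincreasing bound $\alpha(t)\to0$, and $q\ge3$, the exact condition is $\int_{t-D(t)}^t\sqrt{\alpha}=o\big(q(t)\ln(1/\alpha(t))\big)$. In both cases the protocols use neither the graph nor the blackout bound. For persistent accelerations, a known graph and blackout bound, and constant $q\ge3$ and $D$, the minimax containment error has order $(D/\ln D)^2$ as $D\to\infty$. We find its leading constant whenever some minimum cut of the graph has no feedback.
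\end{abstract}

\section{Introduction}

Distributed coordination relies on communication, and the communication available to mobile agents is often poor. In the containment control problem, followers must approach the convex hull of several moving leaders using only the data sent by their neighbors. Abdessameud, Polushin and Tayebi \cite{APT} solved this problem for second-order agents under a very weak hypothesis: every link delivers a recent packet at least once in each interval of some unknown length. All other packets may be lost or may arrive arbitrarily late. For double integrators, their design covers all leaders with vanishing accelerations and a common limit velocity, and it depends neither on the graph nor on the length of the blackouts.

Each packet in \cite{APT} contains a position, a velocity and a sequence number. The number lets the receiver discard outdated data and extrapolate the rest to the current time. The same device appears in \cite{APT2}, and the recent work \cite{HHO} transmits unbounded counters to compensate for unknown delays. A sequence number takes $\log_2t$ bits at time $t$, so these packets grow without bound even if the states are quantized. In this paper, we ask how long the packets really have to be.

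Data-rate theorems answer this question when a received packet can be attributed to its transmission instant \cite{TM,NE}. Under that premise one bit per packet suffices for average consensus \cite{LFXZ}, and a few bits suffice for oscillators \cite{QXH}. Finite rates also suffice under losses caused by denial of service \cite{FI,RFLX}. The authors of \cite{SH} give stability tests for loops with and without packet numbers, assuming real-valued packets and bounded delays. These results do not cover finite packets that may be mistaken for much older ones.

That difficulty has been studied in distributed computing, for the reliable transfer of a sequence of messages with acknowledgments and without clocks \cite{LMF,MS,Afek,TL}. With a fixed set of headers, the cost of a message grows with the number of packets in transit \cite{MS}. We take two ideas from this literature: the channel can withhold packets in order to imitate another transmission, and the receiver can defeat the imitation by counting copies. The links of \cite{APT} are essentially the average delayed/dropped channels of \cite{SP}, on which failures can be detected with bounded messages \cite{KW}. Block codes for channels that permute packets are studied in \cite{KT}. None of these works concerns a source that must be tracked in real time. We also use the known idea of encoding data in the timing of rare symbols \cite{KP,PHL}.

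The main contribution of this paper is a set of matching lower and upper bounds over all deterministic causal protocols, in the model of Section~\ref{sec:model}. Theorem~\ref{th:env} gives a necessary and sufficient condition that relates the size of the alphabet, the lifetime of the packets and the decay of the leaders' accelerations. Theorem~\ref{th:all} treats the full class of leaders of \cite{APT}. On the links of \cite{APT}, no protocol can save more than a bounded number of bits of the sequence number, and packets of that length suffice with no additional payload. Theorem~\ref{th:pers} treats persistent accelerations and gives the asymptotic minimax error, with its exact constant on a class of graphs that includes the example of \cite{APT}. The lower bounds apply as soon as isolated packets may be late. To our knowledge, these are the first necessary and sufficient conditions on packet length for following maneuvering leaders under reordering.

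\section{Background and Problem Formulation}\label{sec:model}

We write $|x|$ for the Euclidean norm and $\mathcal C(t)$ for the convex hull of the leaders' positions. The sampling period is the unit of time, and the integers $k\ge1$ are called slots.

\subsection{Graph theory background}

The directed graph $\mathcal G$ has $n$ nodes. The leaders, which form the set $\mathfrak L$, have no incoming edges. The other $m\ge1$ nodes form the set $\mathfrak F$ of followers.

\begin{assumption}\label{as:graph}
Every follower can be reached from some leader by a directed path.
\end{assumption}

A nonempty set $X\subseteq\mathfrak F$ is \emph{one-way} if no directed path leads from $X$ to the tail of an edge entering $X$. The set $\mathfrak F$ itself is one-way. Let $\kappa$ be the least number of edges entering a nonempty set of followers, and let $\kappa'$ be the least number entering a one-way set. Then $1\le\kappa\le\kappa'$.

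Edmonds' theorem \cite{Edm} states that a rooted directed multigraph has $\kappa$ edge-disjoint spanning trees directed away from the root if every nonempty set of non-root nodes is entered by at least $\kappa$ edges. Merging the leaders into one root shows that $\mathcal G$ has $\kappa$ edge-disjoint spanning forests rooted at the leaders.

\subsection{Communication process}

In slot $k$, every agent sends one letter from $\{0,\dots,q(k)-1\}$ on each outgoing edge. The function $q:[0,\infty)\to\{2,3,\dots\}$ is nondecreasing, and $\log_2q(k)$ is the length of the whole packet. The packet arrives once and unaltered at time $k+\tau_k$, where $\tau_k\in[0,\infty]$ and $\tau_k=\infty$ means loss. A choice of all delays on all edges is a \emph{schedule}.

\begin{assumption}\label{as:black}
There is an integer $B\ge2$ such that every edge has a sequence $0=k_0<k_1<\cdots$ with $k_{r+1}+\tau_{k_{r+1}}-k_r\le B$ for all $r\ge0$.
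\end{assumption}

This is the blackout assumption of \cite{APT}, with $B$ in place of $T^*$, imposed from time zero. We call the packets $k_1,k_2,\dots$ \emph{timely}. Any $B$ consecutive slots contain a timely packet, and its delay is less than $B$.

\begin{assumption}\label{as:life}
A packet arriving at time $t$ was sent no earlier than $g(t):=t-D(t)$, where $D$ is a known function, $0\le D(t)\le t$, and $g$ is nondecreasing.
\end{assumption}

The choice $D(t)=t$ imposes no restriction and gives the model of \cite{APT}. Assumptions~\ref{as:graph}--\ref{as:life} are in force throughout.

\subsection{Problem statement}

The agents obey
\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=\Gamma_i,\qquad p_i,v_i\in\mathbb R^N .
\end{equation}
They share a clock, as in \cite{APT}. Each agent knows its own past trajectory, and it sees the letters and arrival times on each incoming edge. Simultaneous arrivals are unordered. A \emph{protocol} is any collection of deterministic causal rules that produce the letters and the followers' inputs from these data. A letter sent in slot $k$ may depend on arrivals strictly before $k$. We impose no bound on memory or on the followers' inputs.

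Let $\mathcal M$ be the class of leader motions of \cite[Assumption 4]{APT}: for $l\in\mathfrak L$, the input $\Gamma_l$ is bounded, $\Gamma_l(t)\to0$, and $v_l(t)$ tends to a common unknown limit $v_d$. An \emph{envelope} is a continuous nonincreasing function $\alpha>0$ with $\alpha(t)\to0$. The class $\mathcal M_\alpha$ consists of the motions in $\mathcal M$ with $|\Gamma_l(t)|\le\alpha(t)$. The containment problem is \emph{solvable} for a class if some protocol achieves
\begin{equation}\label{objective}
\operatorname{dist}(p_i(t),\mathcal C(t))\to0,\qquad i\in\mathfrak F,
\end{equation}
for all motions in the class, all initial states and all admissible schedules.

\section{Technical Lemmas}

The proofs of the lemmas are given in the Appendix. The first one underlies all the lower bounds.

Fix a protocol, the initial states and a one-way set $X$. Let every edge that does not enter $X$ deliver without delay. The letters sent on the edges entering $X$ then depend only on the leaders' motion, and the trajectories in $X$ depend only on the arrivals on these edges. A \emph{symbol} is a pair consisting of an edge entering $X$ and a letter.

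A partial schedule is \emph{closed at} the integer $u$ if it is admissible up to $u$, the packets of slot $u$ arrive at once, and every earlier packet has arrived by time $u$ or is lost. Take such a schedule and integers $u\le w<z$ with $u\ge g(z)$. Consider two leader motions, labeled $+$ and $-$, that agree on $[0,w]$. Let $U_\sigma$ count the transmissions of the symbol $\sigma$ in $(u,w]$, and let $L^\pm_\sigma$ count those in $(w,z]$. The motions are \emph{confusable} if, for each of them, the schedule extends to one closed at $z$, and the two extensions produce the same arrivals in $X$.

\begin{lemma}\label{lem:conf}
\begin{itemize}
\item[i)] If $L_\sigma^\pm\le\lfloor U_\sigma/4\rfloor$ for all $\sigma$, the motions are confusable with $B=2$.
\item[ii)] Let $q$ be constant and $1<\beta<B$. There is an integer $C=C(q,B,\beta)$ such that the motions are confusable whenever each $\sigma$ satisfies either $L^+_\sigma=L^-_\sigma=0$, or $U_\sigma\ge C$ and $L^\pm_\sigma\le(\beta-1)U_\sigma$.
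\end{itemize}
\end{lemma}

In the lower bounds all leaders move together, so $\mathcal C(t)$ is a point. If two confusable motions are $2\delta$ apart at time $z$, then the containment error at time $z$ is at least $\delta$ for one of them.

The protocols use the usual hop-count rule. Each leader has $d_i=0$. In round $k$, every agent announces $\min\{d_i,c_k\}$, where $c_k\to\infty$ is a given integer sequence. A follower sets $d_i$ to one plus the smallest value it decodes. It takes the sender of that value as its \emph{parent}, breaking ties in a fixed order.

\begin{lemma}\label{lem:hop}
If only finitely many announcements are decoded wrongly, the parents are eventually constant and form a spanning forest rooted at the leaders.
\end{lemma}

For an integer $h\ge1$, the \emph{report of size $h$} on a state $(p,v)$ is formed as follows. Round $p$ to $P\in h^{-1}\mathbb Z^N$. Round $v$ to $h^{-2}\mathbb Z^N$ and clip the result to obtain $V\in[-h,h]^N$. The report is $(P\bmod h,\,V)$, and it has $O(h^{5N})$ possible values.

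\begin{lemma}\label{lem:rep}
Consider reports of sizes $h_k\to\infty$, made at times $s_k$, with
\begin{equation}\label{unwrap}
P_{k+1}-P_k-(s_{k+1}-s_k)V_k\to0 .
\end{equation}
A receiver that obtains these reports and times in order, with finitely many errors, can causally recover $P_k$ for all large $k$.
\end{lemma}

In Sections~\ref{sec:env} and \ref{sec:all}, each follower builds estimates $\hat p_i,\hat v_i$ from reports and applies
\begin{equation}\label{control}
\Gamma_i=-k_d(v_i-\hat v_i)-k_p(p_i-\hat p_i),\qquad k_p,k_d>0 .
\end{equation}
Suppose that $\hat p_i-p_j$, $\hat v_i-v_j$ and $\Gamma_j$ tend to zero for some agent $j$. Then $e=p_i-p_j$ satisfies $\ddot e+k_d\dot e+k_pe\to0$, and hence $e$, $\dot e$ and $\Gamma_i$ tend to zero.

\section{Containment Control with a Known Acceleration Envelope}\label{sec:env}

The condition that governs the class $\mathcal M_\alpha$ is
\begin{equation}\label{crit}
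J(t):=\frac{1}{q(t)\ln(1/\alpha(t))}\int_{t-D(t)}^{t}\sqrt{\alpha(s)}\,ds\ \longrightarrow\ 0 .
\end{equation}
Roughly, the integral counts the maneuvers of unit size that a leader can make during the lifetime of a packet. Each letter can announce about $\ln(1/\alpha)$ of them, by bursts of geometrically increasing length. The next lemma converts \eqref{crit} into a timetable.

\begin{lemma}\label{lem:rounds}
If \eqref{crit} holds, there are integers $1=s_0<s_1<\cdots$ such that $h_k:=s_{k+1}-s_k$ is nondecreasing, $h_k\to\infty$, and
\begin{gather}
(s_{k+d}-s_k)\big(\sqrt{\alpha(s_k)}+h_k^{-2}\big)\to0\quad\text{for every fixed }d,\label{short}\\
n_k:=\#\{i\le k:\ s_i\ge g(s_k)\}=o\big(q(s_k)\ln h_k\big).\label{few}
\end{gather}
\end{lemma}

Round $k$ is the interval $[s_k,s_{k+1})$. The rounds are grouped into consecutive \emph{epochs}. An epoch that starts with round $i$ ends just before the first round $k>i$ with $g(s_k)\ge s_i$, if there is one. The first, third, fifth, \dots\ epochs use the odd letters, and the others use the positive even letters. The letter $0$ fills all unused slots.

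Round $k$ contains $K=15N+4$ segments. Each segment has $M_k=\lfloor h_k^{1/3}\rfloor$ cells of $\lfloor h_k/(KM_k)\rfloor$ slots. Put $\gamma_k=4Kn_k/q(s_k)$. By \eqref{few}, we can fix nondecreasing positive integers $\rho_k\to\infty$ with
\begin{equation}\label{rho}
(\gamma_k+1)\ln(\rho_k+1)=o(\ln h_k).
\end{equation}
Assign to each segment a letter below $q(s_k)$, of the parity of the epoch, that has been assigned least often in the epoch. Let $U$ be the total length of the bursts previously assigned to this letter in the epoch. The segment conveys a digit $j\in\{1,\dots,M_k\}$ by a burst of $\rho_k(U+1)$ copies of the letter at the start of cell $j$. The burst is omitted if it does not fit. The receiver outputs the first cell by whose end more than $U$ copies have arrived during the segment, or a default digit if there is none. The letters and burst lengths do not depend on the data.

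The $K$ digits of round $k$ encode the hop count, with $c_k=h_k$, and a report of size $h_k$. This is possible for large $k$, since $h_k^{5N+1}=o(M_k^K)$. A leader reports its state at $s_k$, and a follower reports $(\hat p_i(s_k),\hat v_i(s_k))$. A follower runs the recovery rule of Lemma~\ref{lem:rep} on each incoming edge. During round $k+1$ it applies \eqref{control} with $\hat p_i(t)=P_k+(t-s_k)V_k$ and $\hat v_i=V_k$, taken from its parent.

\begin{theorem}\label{th:env}
Let $\alpha$ be an envelope, and suppose that $q\ge3$ or $D(t)\equiv t$. The containment problem for \eqref{model} is solvable for $\mathcal M_\alpha$ if and only if \eqref{crit} holds. In that case the protocol above, which uses neither $\mathcal G$ nor $B$, achieves \eqref{objective} and $v_i(t)\to v_d$. Necessity holds for all $q\ge2$, even if the protocol is designed for the given graph and for $B=2$.
\end{theorem}

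\begin{proof}
\emph{Sufficiency.} At least $q(s_k)/4$ letters are available in round $k$. This includes the case $q=2$, $D(t)\equiv t$, in which there is only one epoch. The current epoch has at most $n_k$ rounds up to round $k$. Hence the chosen letter has been assigned at most $\gamma_k$ times. Each assignment multiplies $U+1$ by at most $\rho_k+1$. By \eqref{rho}, the bursts of round $k$ have length at most $\sqrt{h_k}$ for large $k$.

Packets sent before the preceding epoch can no longer arrive, and the preceding epoch used the other parity. Thus at most $U$ copies of the letter arrive in the segment before the burst starts. Once $\rho_k\ge B$, the burst contains at least $U+1$ timely packets. For large $k$ they arrive within the same cell, whose length has order $h_k^{2/3}$. So all late digits are decoded correctly, and Lemma~\ref{lem:hop} gives a fixed forest.

Let agent $i$ have depth $d$ in the tree of leader $l$. For a leader, let $\hat p_i$ denote its tangent line at the start of the current round, and let $\hat v_i$ be the slope. We claim that, uniformly over round $k$,
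\begin{equation}\label{ind}
\hat v_i=v_l(s_{k-d})+O(h_{k-d}^{-2}),\qquad
\hat p_i(t)=p_l(s_{k-d})+(t-s_{k-d})v_l(s_{k-d})+o(1).
\end{equation}
This is trivial for $d=0$. Suppose that it holds for agent $i$. By Taylor's formula and \eqref{short}, $\hat p_i-p_l\to0$ and $\hat v_i-v_l\to0$. In particular $\hat v_i$ is bounded, so clipping eventually stops, and the jumps of $\hat p_i$ tend to zero. The reports of agent $i$ therefore satisfy \eqref{unwrap}, and its children recover $P_k$.

In round $k+1$ a child uses the line that agent $i$ used in round $k$, with a change of $O(h_k^{-1})$ in its value at $s_k$ and $O(h_k^{-2})$ in its slope. Extending this line to $s_{k+2}$ adds $O\big((s_{k+2}-s_{k-d})h_{k-d}^{-2}\big)=o(1)$ to the error in \eqref{ind}. The claim follows by induction on $d$. With \eqref{control}, it gives $p_i-p_l\to0$ and $v_i-v_l\to0$.

\emph{Necessity.} Suppose that $J(t)\ge c$ for arbitrarily large $t$, where $0<c\le1$. Take $X=\mathfrak F$, let $\Lambda$ be the number of edges entering $X$, and put $\varepsilon=c/(16\Lambda)$. Consider a history closed at an integer $u^*$, at which the leaders are at rest at one point and $\sqrt{\alpha(u^*)}\le\varepsilon$. We extend it to another such history that ends with error at least $\varepsilon^2/4$.

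Choose a large $t$ with $J(t)\ge c$, and write $\ell=\ln(1/\alpha(t))$. Let the leaders rest, and deliver all packets at once, until $u_0=\max\{u^*,\lceil g(t)\rceil\}$. Let $u_{i+1}$ be the least integer $u>u_i$ with $(u-u_i)\sqrt{\alpha(u)}\ge\varepsilon$, if it exists. Let $u_Z$ be the last of these integers not exceeding $t$.

On $[u_i,u_{i+1}]$, and on $[u_Z,t]$ when $i=Z$, minimality and continuity give $(s-u_i)\sqrt{\alpha(s)}\le2\varepsilon$. If $b_0\ge b_1$ are the values of $\sqrt\alpha$ at the ends of such an interval, the integral of $\sqrt\alpha$ over it is at most
\[
\int_0^{2\varepsilon/b_1}\min\{b_0,2\varepsilon/x\}\,dx=2\varepsilon\big(1+\ln(b_0/b_1)\big).
\]
The integral over $[g(t),u_0]$ is bounded independently of $t$. Summing, we obtain $cq(t)\ell\le2\varepsilon Z+\varepsilon\ell+O(1)$. Hence, for large $t$,
\begin{equation}\label{many}
Z\ge4\Lambda q(t)\ell,\qquad u_{i+1}-u_i\le e^{\ell/2}\quad(i<Z).
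\end{equation}

In a period $[u_i,u_{i+1}]$ of length $h$, consider two maneuvers along a fixed axis. The acceleration is $\pm\varepsilon^2/h^2$ in the first half and has the opposite sign in the second half. Both maneuvers respect the envelope and end at rest, at a distance $\varepsilon^2/2$ from each other. Test the hypothesis of Lemma~\ref{lem:conf}\,i) with $(u,w,z)=(u_0,u_i,u_{i+1})$. If it fails, one maneuver has $L_\sigma\ge(U_\sigma+1)/4$ for some $\sigma$. Adopt that maneuver, charge the period to $\sigma$, and pass to the next period.

A charge multiplies $U_\sigma+1$ by at least $5/4$, and it requires $U_\sigma+1\le4e^{\ell/2}$. For large $t$, each of the at most $\Lambda q(t)$ symbols is therefore charged at most $3\ell$ times. By \eqref{many}, the hypothesis holds in some period. The two maneuvers are then confusable, and one of them gives the required extension.

Repeating the extension produces one motion and one schedule, with $B=2$, for which the error is at least $\varepsilon^2/4$ at arbitrarily large times. The speed in a maneuver is at most $\varepsilon^2/(2h)\le\varepsilon\sqrt{\alpha(u_{i+1})}$. So the motion belongs to $\mathcal M_\alpha$, with $v_d=0$.
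\end{proof}

\begin{remark}
Each follower above converges to one leader. If the graph is known, every edge can instead carry one report per leader, along a fixed tree rooted at that leader. This only multiplies $K$ by $n-m$. A follower can then track any fixed convex combination of the leaders that have a path to it, including the combination reached in \cite{APT}.
\end{remark}

\section{Containment Control with Arbitrary Vanishing Accelerations}\label{sec:all}

Without an envelope we cannot use the timetable of Lemma~\ref{lem:rounds}, so each sender will adapt its pace to its own acceleration. We first describe the protocol for \emph{ordered} edges with six letters. On such an edge the sender emits $x_1,x_2,\dots$, and at all large times $t$ the receiver holds $x_{\varphi(t)}$, where $\varphi$ is nondecreasing and $t-\bar\tau\le\varphi(t)\le t$. Neither $\varphi$ nor the constant $\bar\tau$ is known.

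Regard a letter as a binary digit together with a ternary digit. The binary digit carries the hop counts, with $c_k=k$. Its round $k$ has $k$ cells of $k$ slots. The value is written in unary, one digit per cell, and the receiver reads each cell at its last slot.

The ternary digit carries a stream of bits. The sender \emph{emits} the bit $b$ by adding $1+b$ modulo $3$ to this digit. A \emph{frame of order $j$}, started at the integer time $t$, is a string
\[
0110\ \ 0b_1\ 0b_2\cdots0b_r\ \ 0111 ,
\]
where $b_1\cdots b_r$ encodes $j$, $t\bmod4^j$, and the report of size $2^j$ on the sender's own state at $t$. Its length is at most $cj$, with $c$ depending only on $N$. Its bits are emitted at the times $t+2^j,\ t+2\cdot2^j,\dots$. In any concatenation of frames and prefixes of frames, $111$ occurs only at the end of a complete frame, and the last preceding $0110$ marks its start.

Let $s$ and $\mu$ be the starting time and the order of the sender's last completed frame, with $s=0$ and $\mu=1$ initially. In each slot $t$, before emitting, the sender computes from its own input $\Gamma$ the number
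\begin{equation}\label{order}
j(t)=\max\Big(\{1\}\cup\big\{j\le\mu+1:\ \operatorname*{ess\,sup}_{[s,t]}|\Gamma|\le8^{-j}\big\}\Big).
\end{equation}
If $j(t)$ is below the order of the running frame, that frame is abandoned. At the start, and immediately after each abandonment or completion, a new frame is started with the order given by the current value of \eqref{order}. A follower runs the recovery rule of Lemma~\ref{lem:rep} on each incoming edge. It applies \eqref{control} with the line given by the last complete frame from its parent.

\begin{theorem}\label{th:all}
Let $q\ge6$. The containment problem for \eqref{model} is solvable for $\mathcal M$ if and only if
\[
D(t)=O(q(t)).
\]
In that case a protocol that uses neither $\mathcal G$ nor $B$ achieves \eqref{objective} and $v_i(t)\to v_d$. Necessity holds for all $q\ge2$, even if the protocol is designed for the given graph and for $B=2$.
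\end{theorem}

\begin{proof}
\emph{Necessity.} If $D/q$ is unbounded, choose $t_j\uparrow\infty$ with $D(t_j)\ge j^2q(t_j)$, and an envelope with $\alpha(t_j)=j^{-2}$. Then $J(t_j)\ge j/(2\ln j)$ for $j\ge2$. By Theorem~\ref{th:env}, the problem is not solvable for $\mathcal M_\alpha\subset\mathcal M$.

\emph{Reduction to ordered edges.} Let $D\le C_0q$ with an integer $C_0\ge1$. If $q$ is bounded, then $D\le D_0$ for a known $D_0$. The receiver accepts a packet if more than $D_0$ time units have passed since its last acceptance. The accepted packets are in the order of transmission, and their delays and spacings are bounded. So the edge is ordered.

If $q\to\infty$, divide the slots into blocks of length $12C_0$. Give the block starting at $t$ the least nonnegative integer label that is not held by an earlier block containing a slot $\ge g(t)$. This label $\lambda$ is at most $q(t)/12+1$. Send $6\lambda+x_k$ in each slot $k$ of the block. The letter is below $q(t)$ once $q(t)\ge24$. The finitely many letters that do not fit are replaced by $0$, and they cause only finitely many wrong arrivals.

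By Assumption~\ref{as:life}, every other arriving packet belongs to the latest block with its label that has already started. The receiver accepts a packet if this block is later than that of the last accepted packet. The edge is then ordered, with $\bar\tau=B+12C_0$.

\emph{Sufficiency.} The hop counts are read correctly once $k>\bar\tau+1$, so Lemma~\ref{lem:hop} gives a fixed forest. We show that if a sender has bounded velocity and $\Gamma\to0$, then the estimation errors of its children tend to zero. By \eqref{control}, the children then track the sender, have bounded velocities, and have inputs tending to zero. The theorem follows by induction on the depth.

Between completions the order can only fall. Hence, if the running frame has order at most $i$, a frame is completed within
\[
F_i:=2c\,i\,2^i\ge\sum_{j\le i}c\,j\,2^j
\]
slots. Completions therefore recur, and $s\to\infty$. For fixed $i$ we eventually have $j(t)\ge\min\{i,\mu+1\}$ at all times, which implies $j(t)\to\infty$. Eventually, then, every value of the ternary digit is held for more than $\bar\tau+1$ slots, and every bit is received within $\bar\tau$. The receiver obtains exactly the late completed frames. It also recovers their starting times, because $cj2^j+\bar\tau<4^j$ for large $j$.

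Take two consecutive late completed frames. Let the first have order $\mu$, start at $s$ and end at $e$, and let the second end at $e'$. Then $e'-s\le2F_{\mu+1}$, and $|\Gamma|\le8^{-\mu}$ almost everywhere on $[s,e]$. Let $1\le i<\mu$. Almost every $u\in[s,e']$ with $|\Gamma(u)|>8^{-i-1}$ satisfies $u>e$ and $j(\lceil u\rceil)\le i$, and hence $e'-u\le F_i+1$. Suppose that $|\Gamma|\le8^{-i_0}$ after time $s$, where $i_0\ge1$. Splitting the integral according to the size of $|\Gamma|$ gives
\[
\int_s^{e'+\bar\tau}(e'+\bar\tau+1-u)|\Gamma(u)|\,du
\le8^{-\mu}(2F_{\mu+1}+\bar\tau+1)^2+\sum_{i\ge i_0}8^{-i}(F_i+\bar\tau+2)^2 .
\]
The right side tends to zero, since $\mu\to\infty$, we may let $i_0\to\infty$, and $F_i^2=O(i^24^i)$. The left side bounds both $|v(t)-v(s)|$ and $|p(t)-p(s)-(t-s)v(s)|$ on $[s,e'+\bar\tau]$. Rounding adds $O\big(2^{-\mu}+4^{-\mu}(F_{\mu+1}+\bar\tau)\big)=o(1)$. Thus \eqref{unwrap} holds and Lemma~\ref{lem:rep} applies. Moreover, the line given by each frame has vanishing position and velocity errors until the next frame is received.
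\end{proof}

\section{Containment Control with Persistent Accelerations}

We now assume only that $|\Gamma_l|\le a$ for $l\in\mathfrak L$, where $a>0$. Let $q$ be constant and let $D(t)=\min\{t,D\}$ for a constant $D$. The protocol may depend on $\mathcal G,a,q,B$ and $D$. Define
\[
E(D)=\inf\ \sup\ \limsup_{t\to\infty}\ \max_{i\in\mathfrak F}\operatorname{dist}(p_i(t),\mathcal C(t)),
\]
where the infimum is over protocols and the supremum is over leader motions, initial states and schedules.

\begin{theorem}\label{th:pers}
Fix $\mathcal G,N,a,q$ and $B\ge2$. Put $\nu=\kappa(q-1)-1$ and $\nu'=\kappa'(q-1)-1$, and suppose that $\nu\ge1$. As $D\to\infty$,
\[
(1-o(1))\,\frac a2\left(\frac{D\ln B}{\nu'\ln D}\right)^2\le E(D)\le(1+o(1))\,\frac a2\left(\frac{D\ln B}{\nu\ln D}\right)^2 .
\]
In particular, the bounds agree if $\kappa=\kappa'$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $0<\eta<1/2$, and set
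\[
h=\Big\lceil\frac{D\ln B}{(1-2\eta)\nu\ln D}\Big\rceil,\qquad A=\lfloor(1-\eta)\log_Bh\rfloor,\qquad M=\lfloor h^{\eta/2}\rfloor .
\]
Then $\nu Ah>D$ for large $D$. Rounds have length $h$. Each round begins with $m$ windows, and each window has $M$ cells of $B^A+B$ slots. These windows occupy $o(h)$ slots.

Fix $\kappa$ edge-disjoint spanning forests rooted at the leaders. There are $\nu+1$ pairs consisting of a forest and a nonzero letter. Use them cyclically, each for a \emph{phase} of $A$ consecutive rounds. In round $j$ of a phase, $1\le j\le A$, each leader sends one digit from $\{1,\dots,M\}$ down its tree. An agent of depth $d$ passes the digit to its children by sending $B^j$ copies of the letter at the start of the corresponding cell of window $d+1$. All other slots carry $0$.

A child counts the copies received since the phase began. Copies from earlier phases cannot arrive, because $\nu Ah>D$. Before the correct cell the count is at most $B+\dots+B^{j-1}$. By the end of that cell, the timely packets alone number at least $1+B+\dots+B^{j-1}$. So every digit is decoded correctly.

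For each forest, a leader and its descendants maintain a common affine estimate of the leader's position, initially zero. It is updated in each round that uses the forest, hence at least once every $Y=(\nu+1)A$ rounds. Measure position errors in units of $ah^2$ and velocity errors in units of $ah$. The digit describes both errors at the start of the round, with each coordinate clipped to $[-2Y^2,2Y^2]$ and rounded to a multiple of $1/Y$. This is possible because $(4Y^3+1)^{2N}\le M$ for large $D$. The estimate is corrected by the transmitted amounts.

An update reduces each coordinate error by $2Y^2$, or to at most $1/Y$. A velocity error grows by at most $Y$ between updates, so it is eventually at most $1/Y$ after each update. A position error then grows by at most $Y^2/2+1$ between updates, so the same conclusion holds for it. Consequently, for $h+o(h)$ time units after the start of a round, the updated estimate is within $(1+o(1))ah^2/2$ of its leader.

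In each round, after the $m$ windows, a follower moves from its previous line to the newly updated one. It does so in one time unit, by a smooth time-varying convex combination of the two lines. Its first line is its free motion. The distance to $\mathcal C(t)$ is a convex function, so the error is eventually at most $(1+o(1))ah^2/2$. Let $\eta\to0$.

\emph{Lower bound.} Fix a protocol and a one-way set entered by $\kappa'$ edges, so that there are $\kappa'q$ symbols. Fix $1<\beta<B$ and $0<\eta<1$, and put
\[
h=\Big\lfloor\frac{(1-\eta)D\ln\beta}{\nu'\ln D}\Big\rfloor,\qquad W=\lfloor D/h\rfloor-1,\qquad A=\log_\beta h .
\]
Then $W/A\to\nu'/(1-\eta)$. The constants implicit below do not depend on $D$, on the protocol or on the history.

Start from any closed history in which the leaders move together, and consider $Z=W^2$ further periods of length $h$. In each period compare the accelerations $\pm a$ along a fixed axis, which lead to positions $ah^2$ apart. Let $U_\sigma$ count the transmissions in the preceding $W$ periods, or in all preceding periods if there are fewer. Since $(W+1)h\le D$, the lifetime condition of Lemma~\ref{lem:conf} is met. We show that, for large $D$, the leaders can reach a period in which the hypothesis of part ii) holds. An error of at least $ah^2/2$ can then be forced repeatedly, and letting $\eta\to0$ and $\beta\to B$ finishes the proof.

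Suppose not. In every period we can then adopt a motion for which some $\sigma$ satisfies
\begin{equation}\label{record}
L_\sigma>0\quad\text{and}\quad\big(U_\sigma<C\ \text{ or }\ L_\sigma>(\beta-1)U_\sigma\big).
\end{equation}
Fix $\sigma$. Call a period a \emph{record} if \eqref{record} holds, \emph{heavy} if $L_\sigma\ge h/q$, and \emph{active} if it is either. For an active period $k$, put $\lambda(k)=\log_\beta L_\sigma(k)\in[0,A]$. We claim that if $k<k'\le k+W$ are active and $(k,k']$ contains $r$ records, then
\begin{equation}\label{level}
\lambda(k')\ge\lambda(k)+r-O(1).
\end{equation}
To see this, let $S$ be the running count of $\sigma$ from period $k$ on. Before each period in $(k,k']$ we have $L_\sigma(k)\le S\le U_\sigma$. Every record in this range therefore has $L_\sigma\ge\min\{1/C,\beta-1\}L_\sigma(k)$. After $C$ records we have $S>C$, so every further record has $L_\sigma>(\beta-1)S$ and multiplies $S$ by more than $\beta$. This proves \eqref{level} when $k'$ is a record. Otherwise $k'$ is heavy and $\lambda(k')\ge A-\log_\beta q$. The claim is then immediate if $r=0$, and follows by comparison with the last record if $r\ge1$.

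Let $r_\sigma$ and $f_\sigma$ count the records and the heavy periods. Group the active periods into $c_\sigma$ maximal chains whose consecutive members are at most $W$ apart. A chain of span $\theta$ can be traversed in at most $2\theta/W+1$ steps of length at most $W$. Adding \eqref{level} over these steps, and then over the chains, gives
\begin{equation}\label{count1}
r_\sigma\le c_\sigma\big(A+O(1)\big)+O(Z/W).
\end{equation}
By \eqref{level}, only $O(1)$ records occur in the $W$ periods after a heavy one. So only $O(Z/W)$ periods are both heavy and records. Consecutive chains are separated by at least $W$ inactive periods. Therefore
\begin{equation}\label{count2}
Z\ge r_\sigma+f_\sigma+(c_\sigma-1)W-O(Z/W).
\end{equation}
Every period is a record for some symbol, and on each of the $\kappa'$ edges it is heavy for some symbol. Hence $\sum_\sigma r_\sigma\ge Z$ and $\sum_\sigma f_\sigma\ge\kappa'Z$. By \eqref{count1}, $\sum_\sigma c_\sigma\ge(1-o(1))Z/A$. Summing \eqref{count2} over $\sigma$ and dividing by $Z$, we get
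\[
\kappa'q\ge1+\kappa'+W/A-o(1).
\]
That is, $W/A\le\nu'+o(1)$, which contradicts $W/A\to\nu'/(1-\eta)$.
\end{proof}

\begin{remark}
None of the lower bounds uses the dynamics of the followers. They apply equally to the nonlinear followers and to the followers without velocity measurements considered in \cite{APT}.
\end{remark}

\section{Examples}

\emph{Example 1}: Take the links of \cite{APT}, that is, $D(t)=t$. Theorems~\ref{th:env} and \ref{th:all} give the following conditions on every graph that satisfies Assumption~\ref{as:graph}.
\begin{center}
\begin{tabular}{ll}
Leaders & Containment is solvable exactly when\\ \hline
$\mathcal M$ (with $q\ge6$) & $\liminf q(t)/t>0$\\
$\mathcal M_\alpha$, $\alpha=(1+t)^{-\gamma}$, $0<\gamma<2$ & $q(t)\,t^{\gamma/2-1}\ln t\to\infty$\\
$\mathcal M_\alpha$, $\alpha=(1+t)^{-2}$ & $q(t)\to\infty$\\
$\mathcal M_\alpha$, $\alpha=(1+t)^{-\gamma}$, $\gamma>2$ & always, even for $q\equiv2$
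\end{tabular}
\end{center}

\noindent\emph{Example 2}: Consider the ten-agent graph simulated in \cite{APT}. Followers $3$ and $5$ each receive two edges from leaders, and every other follower receives two edges from $\mathfrak L\cup\{3,5\}$. Hence $\kappa\ge2$. Follower $2$ has two incoming edges and no outgoing edge, so $\kappa=\kappa'=2$. For every $q\ge2$, Theorem~\ref{th:pers} gives
\[
E(D)=(1+o(1))\,\frac a2\left(\frac{D\ln B}{(2q-3)\ln D}\right)^2 .
\]

\section{Conclusion}

For deterministic protocols with a common clock, we obtained exact conditions on the packet length for containment of leaders with vanishing accelerations. These conditions involve the lifetime of the packets and the decay of the accelerations, but neither the graph nor the blackout bound. Under persistent accelerations, the graph and the blackout bound enter the leading constant of the minimax error. That constant is not determined here when $\kappa<\kappa'$, where information can return across every minimum cut. The results are asymptotic, and we have not addressed transients, input constraints or randomized protocols.

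\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Treat each edge separately. We select slots in three words: the common word on $(u,w]$ and the two words on $(w,z]$. Under either motion, its own selected packets are delivered at once and serve as the timely packets. The unselected packets of $(u,w]$ are withheld. In every selected slot of the \emph{other} motion's word on $(w,z]$, a withheld packet with the corresponding letter is released. All remaining packets are lost.

If enough copies of each letter are withheld, both motions produce the same arrivals. Assumption~\ref{as:life} holds because $u\ge g(z)$. It remains to choose the selections.

i) Select all slots of $(w,z]$. It suffices to withhold pairwise nonadjacent slots of $(u,w]$ that contain at least $\lfloor U_\sigma/4\rfloor$ copies of each $\sigma$. Pair the occurrences of each letter, leaving at most one unpaired. Also pair the slots $2i-1$ and $2i$. The union of two matchings is bipartite. One color class contains at least $\lfloor U_\sigma/2\rfloor$ copies of each $\sigma$ and no pair $\{2i-1,2i\}$. Repeat the argument within this class, using the pairs $\{2i,2i+1\}$.

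ii) Take a stationary renewal process on $\mathbb Z$ whose gaps equal $1$ or $B$, both with positive probability, and have mean $\mu>\beta$. The time since the last renewal is a finite irreducible aperiodic Markov chain, so its correlations are summable. The number of renewals in a set of $r$ slots thus has mean $r/\mu$ and variance $O(r)$.

Apply Chebyshev's inequality and a union bound over the $q$ letters, and then add the first and last slots of the word. Every word thereby has a selection with gaps at most $B$ in which a letter occurring $r$ times is selected at most $r/\mu+C_1\sqrt r$ times, where $C_1=C_1(q,B,\beta)$. Enough copies are withheld provided that
\[
\frac{(\beta-1)U_\sigma}{\mu}+C_1\sqrt{(\beta-1)U_\sigma}\le U_\sigma-\frac{U_\sigma}{\mu}-C_1\sqrt{U_\sigma}.
\]
Since $\beta<\mu$, this holds for all $U_\sigma$ above some constant $C$. Symbols with $L^+_\sigma=L^-_\sigma=0$ need no copies.
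\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hop}]
Let $\delta_i$ be the graph distance from $\mathfrak L$ to $i$. Start counting rounds when decoding has become correct and $c_k\ge n$ from then on. By induction, after $r$ rounds $d_i\ge\min\{r,\delta_i\}$, and $d_i\le\delta_i$ if $r\ge\delta_i$. So $d_i=\delta_i$ after $n$ rounds. Each follower then keeps one parent, at distance $\delta_i-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The report determines $P_k$ modulo $\mathbb Z^N$. Starting from an arbitrary value, the receiver lets $Q_k$ be a point of this class nearest to $Q_{k-1}+(s_k-s_{k-1})V_{k-1}$. By \eqref{unwrap}, the integer vector $P_k-Q_k$ is eventually constant. Since $h_k\to\infty$, the point of the reported class modulo $h_k$ that is nearest to $Q_k$ equals $P_k$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Put $\Delta=\alpha^{-1/2}$. Choose a nondecreasing function $\omega\ge1$ that tends to infinity so slowly that $\omega J\to0$ and, eventually, $\omega\le\sqrt\Delta$. Let
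\[
H(t)=\Big\lceil\sup_{s\le t}\Delta(s)/\omega(s)\Big\rceil .
\]
Then $H$ is nondecreasing and $H\ge\Delta/\omega$. For any fixed $t_0$ we have $H(t)\le1+\Delta(t_0)+\Delta(t)/\omega(t_0)$, so $H/\Delta\to0$. For large $t$,
\[
J_1(t):=\frac1{q(t)\ln H(t)}\int_{g(t)}^t\frac{ds}{H(s)}\le4\omega(t)J(t)\to0 .
\]
Choose a nondecreasing integer-valued function $R\ge2$ that tends to infinity so slowly that $RJ_1\to0$ and, eventually, $R\le\ln(\Delta/H)$. Starting from $s_0=h_0=1$ and $R_0=2$, define
\begin{gather*}
s_{k+1}=s_k+h_k,\qquad h_{k+1}=\min\{R_kh_k,\,H(s_{k+1})\},\\
R_{k+1}=\min\{R_k+1,\ R(s_{k+1}),\ 2+\lfloor\ln h_{k+1}\rfloor\}.
\end{gather*}
Both $h_k$ and $R_k$ are nondecreasing and tend to infinity, and $s_{k+d}-s_k\le d\,h_k(R_k+d)^d$. Together with $h_k\le H(s_k)$, $R_k\le R(s_k)$ and $R_k\le2+\ln h_k$, this gives \eqref{short}.

To prove \eqref{few}, call an index $i$ \emph{tight} if $h_{i+1}=H(s_{i+1})$. Every other index has $h_{i+1}=R_ih_i$. Since $R_i\to\infty$, only $o(\ln h_k)$ indices below $k$ are not tight. If there are finitely many tight indices, we are done.

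Otherwise, let $i^*$ be the last tight index below $k$, and put $t=s_{i^*+1}$. Then $t\to\infty$ with $k$, $t\le s_k$, and $H(t)\le h_k$. Every tight $i<k$ with $s_i\ge g(s_k)$ has $[s_i,s_{i+1}]\subseteq[g(t),t]$ and
\[
\int_{s_i}^{s_{i+1}}\frac{ds}{H(s)}\ge\frac{h_i}{h_{i+1}}\ge\frac1{R(t)} .
\]
The number of these indices is therefore at most $R(t)J_1(t)\,q(t)\ln H(t)=o\big(q(s_k)\ln h_k\big)$.
\end{proof}

\end{document}
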